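# Averaged Sampling Numbers of Translation-Invariant Convex Classes with Polylogarithmic Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove a two-sided entropy characterization of recovery from i.i.d. uniform samples on the torus. It applies to every compact, convex, symmetric, translation-invariant class whose metric entropy has order $\log^{1+\beta}(1/\varepsilon)$, $\beta\ge1$. The averaged sampling numbers of such a class are $\exp(-\Theta(n^{1/\beta}))$, every interpolant in the class attains this rate, and the characterization extends to all noise levels $\sigma\le1$. If the entropy has an asymptotic constant and the class is Gevrey-smooth, we find the exact exponent of the error. Almost surely, it equals that of the best $n$ linear measurements. The main tool is a bound for random Fourier matrices: for any $N$ frequencies in a box of size $\exp(N^{o(1)})$, a sample of $(1+\epsilon)N$ points gives a smallest singular value of at least $\exp(-N^{o(1)})$ with high probability.**

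***Index Terms*—Mahler measure, metric entropy, random Fourier matrices, sampling numbers.**

## I. Introduction

In regression with a fixed noise level, metric entropy determines the minimax rate [1]. Parhi and Adcock [2] asked for a comparable abstract theory of noiseless i.i.d. sampling. They bounded averaged sampling numbers by entropy numbers, observed that their bound is not sharp, and left the gap open. They also pointed out that the usual minimax rates lose their meaning as the noise vanishes.

At polynomial rates, entropy alone cannot give the answer. The Sobolev balls of $W^{s,1}$ and $W^{s,2}$, $s>d$, have the same entropy order but different averaged sampling rates [2], [3]. We study very smooth classes, such as analytic and Gevrey classes, where the gap is widest. The Rademacher method of [2] does not go below $n^{-1/2}$ there, while the true error decays faster than any power of $n$. For translation-invariant convex classes in this regime, we show that entropy does determine the rate.

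### A. Main Contributions

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carry the uniform measure $\mu$. Call a class $\mathcal F\subset C(\mathbb T^d)$ of real functions *admissible* if it is compact, convex, symmetric and invariant under translations. We observe

$$y_i=f_0(x_i)+\sigma\eta_i,\qquad i=1,\dots,n,$$

where $f_0\in\mathcal F$, $x_i\sim\mu$ and $\eta_i\sim\mathcal N(0,1)$, all independent. As in [2], put

$$m_n(\mathcal F;\sigma)=\inf_{\widehat f}\sup_{f_0\in\mathcal F}\mathbf E\|f_0-\widehat f\|_{L^2},\qquad s_n^{\rm ave}(\mathcal F)=m_n(\mathcal F;0).$$

The worst error that an interpolant in the class can make is

$$r_n=\sup\{\|f-g\|_{L^\infty}: f,g\in\mathcal F,\ f(x_i)=g(x_i)\text{ for }i\le n\}.$$

Thus $s_n^{\rm ave}(\mathcal F)\le\mathbf E r_n$. Let $H(u)$ be the logarithm of the $L^\infty$-covering number of $\mathcal F$ at radius $e^{-u}$.

**Theorem 1.** *Let $\mathcal F$ be admissible, with $H(u)\asymp u^{1+\beta}$ as $u\to\infty$ for some $\beta\ge1$. Then, for large $n$,*

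$$e^{-Cn^{1/\beta}}\le s_n^{\rm ave}(\mathcal F)\le \mathbf E r_n\le e^{-cn^{1/\beta}}.\tag{1}$$

*More generally, for $0\le\sigma\le1$ and $\ell=\log(\sqrt n/\sigma)$,*

$$\log\frac1{m_n(\mathcal F;\sigma)}\asymp\min\{n^{1/\beta},\ell\},\tag{2}$$

*and*

$$m_n(\mathcal F;\sigma)\asymp\sigma\sqrt{\ell^\beta/n}\qquad\text{if }\ell\le c\,(n/\log n)^{1/\beta}.\tag{3}$$

*Least squares over $\mathcal F$ attains the upper bounds. All constants depend only on $\mathcal F$.*

With a mild regularity assumption, the constant in the exponent is also determined.

**Theorem 2.** *Let $\mathcal F$ be admissible, with $H(u)\sim\kappa u^{1+\beta}$ for some $\kappa>0$ and $\beta\ge1$. Suppose that $\sup_{f\in\mathcal F}|\hat f(\xi)|\lesssim e^{-|\xi|^\gamma}$ for some $\gamma>0$, and set*

$$u_n=\Big(\frac n{\kappa(1+\beta)}\Big)^{1/\beta}.$$

*(a) Almost surely, $r_n=e^{-(1+o(1))u_n}$. Every deterministic method that uses $n$ real linear measurements has worst-case $L^2$-error at least $e^{-(1+o(1))u_n}$.*

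*(b) If also $\beta>\max\{1,\ d/\gamma-d+1\}$, then $s_n^{\rm ave}(\mathcal F)=e^{-(1+o(1))u_n}$.*

Part (b) covers, for example, the isotropic analytic and Gevrey classes in every dimension $d\ge2$ (Section IV).

Both theorems rest on a result about arbitrary sets of frequencies. Let $\Lambda\subset\mathbb Z^d$ have $N$ elements, and let $\mathcal T_\Lambda$ be the complex trigonometric polynomials with spectrum in $\Lambda$. For $X_n=\{x_1,\dots,x_n\}$, define

$$\lambda(X_n)=\min\Big\{\frac1N\sum_{i=1}^n|p(x_i)|^2:\ p\in\mathcal T_\Lambda,\ \|p\|_{L^2}=1\Big\}.$$

**Theorem 3.** *For $N\ge N_0$, the estimate*

$$\mathbf P\big(\lambda(X_n)<e^{-t}\big)\le e^{-ct}$$

*holds in each of the following situations.*

*(a) $\Lambda$ is arbitrary, $j\in\mathbb N$, $n\ge8jN$ and $CN^{1/j}\log N\le t\le N$. Here $C$, $c$ and $N_0$ are absolute constants.*

*(b) $0<\epsilon,\delta<1$, $\Lambda\subset\{-K,\dots,K\}^d$ with $d\log(2K+1)\le N^{\delta/6}$, $n\ge(1+\epsilon)N$ and $N^\delta\le t\le N$. Here $c$ and $N_0$ depend only on $\epsilon$ and $\delta$.*

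Since $\lambda(X_n)=0$ for $n<N$, the sample size in (b) is optimal up to the factor $1+\epsilon$. Some oversampling is needed. For $n=N$ and consecutive frequencies, $\lambda(X_n)$ is typically at most $e^{-c\sqrt N}$ [4].

### B. Relation to Existing Work

The standard analysis of random Fourier matrices takes $n\gtrsim N\log N$ and gives a bounded condition number [5], [6], [7]. Estimates of this kind underlie the theory of i.i.d. sampling in [8], [9]. For our classes they give $r_n\le\exp(-c(n/\log n)^{1/\beta})$ with high probability. In expectation they give only $\exp(-cn^{1/(1+\beta)})$, because their failure probability is about $e^{-cn/N}$. Arguments valid for all bounded orthonormal systems cannot improve this power, since it is sharp on the Cantor group (Section IV).

Constant oversampling is known for specially selected points [10], [11]. It is also known for multilevel Monte Carlo methods at polynomial rates [12]. Here the points are i.i.d. and cannot be chosen. Ullrich [13] bounded the optimal sampling numbers of convex classes by $(n+1)$ times their entropy numbers, which for our classes is again $\exp(-cn^{1/(1+\beta)})$. Exact exponents for the widths and entropy of analytic classes are known [14], but those results do not concern random samples. See [15] for a recent survey. We are not aware of earlier results of the form of Theorems 1–3.

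The proofs use Mahler's lower bound for the geometric mean of a polynomial [16] and Nazarov's form of Turán's lemma [17]. Lemma 8 is an i.i.d. version of an inequality of Samorodnitsky for matroid ranks [18]. We first recover a typical function value and then all values, following the passage from bit errors to block errors in erasure decoding [19]. The main new step is Lemma 9, which makes this passage by comparing the sample with a design made of tight clusters.

## II. Preliminaries

Fix $\Lambda$ with $|\Lambda|=N$. Point sets are counted with multiplicity. Put

$$\phi(x)=N^{-1/2}(e^{2\pi i\xi\cdot x})_{\xi\in\Lambda},\qquad S_X=\sum_{x\in X}\phi(x)\phi(x)^*.$$

Then $|\phi(x)|=1$, $\int\phi\phi^*\,d\mu=N^{-1}\mathrm{Id}$, and $\lambda(X)$ is the smallest eigenvalue of $S_X$. For a parameter $T\ge1$, define

$$\Psi(X)=\log\det(S_X+e^{-T}),\qquad G(Z|X)=\Psi(X\cup Z)-\Psi(X).$$

The gain from a single point is

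$$g(x|X)=G(\{x\}|X)=\log\big(1+\phi(x)^*(S_X+e^{-T})^{-1}\phi(x)\big).$$

It lies in $[0,2T]$ and decreases when $X$ grows. Hence

$$G(Z|X)=\sum_i g(z_i|X\cup\{z_1,\dots,z_{i-1}\})\le\sum_i g(z_i|X).\tag{4}$$

Translations act unitarily on $\phi$. So if the law of $X$ is translation invariant, the law of $g(x|X)$ does not depend on $x$. We write

$$\pi(n,t)=\mathbf P\big(g(x|X_n)>t\big).$$

We count small eigenvalues with

$$b_T(X)=\operatorname{tr}\big[e^{-T}(S_X+e^{-T})^{-1}\big].$$

At most $2b_T(X)$ eigenvalues of $S_X$ are below $e^{-T}$. The quantity $b_T(X)$ decreases in $T$. By the Sherman–Morrison formula, adding a point lowers it by an amount in $[0,1]$. Finally, $b_T(X)=N\int e^{-T}(e^{g(x|X)}-1)\,d\mu(x)$, and the integrand is at most $1$. Therefore

$$\mathbf E\,b_T(X_n)\le N\pi(n,T/2)+Ne^{-T/2}.\tag{5}$$

We use two published results.

**Proposition 4** (matrix Chernoff bound [7])**.** *We have $\mathbf P(\lambda(X_n)<n/(2N))\le Ne^{-n/(7N)}$.*

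**Proposition 5** (Nazarov [17])**.** *There is an absolute constant $A$ with the following property. If $p$ is a trigonometric polynomial on $\mathbb T$ with at most $k$ terms and $\mu(E)\ge1/3$, then*

$$\int_{\mathbb T}|p|^2\,d\mu\le Ae^{Ak\mu(\mathbb T\setminus E)}\int_E|p|^2\,d\mu.$$

Call $\Lambda$ *$(v,w)$-spread* if every $p\in\mathcal T_\Lambda$ with $\|p\|_{L^2}=1$ satisfies $\mu(|p|^2\ge e^{-v})\ge w/N$.

**Lemma 6.** *There are absolute constants $C_0,c_0>0$ such that, for $N\ge2$:*

*(a) every $\Lambda$ is $(v,c_0v)$-spread if $C_0\log N\le v\le N$;*

*(b) if $\Lambda\subset\{-K,\dots,K\}^d$ and $v\ge C_0d\log(2K+1)$, then $\Lambda$ is $(v,w)$-spread with $w=N\big(c_0\min\{1,\frac v{d(2K+1)}\}\big)^d$.*

*Proof.* A univariate $q$ with at most $k$ terms, $k\ge2$, has $\|q\|_{L^\infty}^2\le k\|q\|_{L^2}^2$. Proposition 5, applied to a sublevel set, gives

$$\mu\big(|q|^2\ge e^{-v}\|q\|_{L^\infty}^2\big)\ge c_0\min\{1,v/k\}\qquad\text{for }v\ge C_0\log k.\tag{6}$$

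For (a), choose $\omega\in\mathbb Z^d$ so that the numbers $\xi\cdot\omega$, $\xi\in\Lambda$, are distinct. Each function $\theta\mapsto p(y+\theta\omega)$ has at most $N$ terms and $L^2$-norm $1$. Apply (6) and average over $y$.

For (b), start at a point where $|p|\ge1$. Vary one coordinate at a time, applying (6) with $v/d$ and $k=2K+1$. Fubini's theorem gives the claim. □

## III. Main Results

Lemma 7 shows that $(1+\epsilon)N$ samples control a typical function value. Lemmas 8–10 pass from typical values to the smallest eigenvalue. Lemma 11 then relates entropy to a count of frequencies.

**Lemma 7.** *For every $T\ge1$ and $x\in\mathbb T^d$, the following hold.*

*(a) If $0<\epsilon\le1$ and $n\ge(1+\epsilon)N$, then $\mathbf E\,g(x|X_n)\le\epsilon^{-1}\log(3N)$.*

*(b) Let $J\le N$ and $L\ge0$. Suppose $h\in\mathbb T^d$ satisfies $|e^{2\pi i\xi\cdot h}-e^{2\pi i\xi'\cdot h}|\ge e^{-L}$ for all distinct $\xi,\xi'\in\Lambda$. Let $Y$ consist of $2\lceil N/J\rceil$ clusters $\{y,y+h,\dots,y+(J-1)h\}$ with independent uniform base points $y$. Then*

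$$\mathbf E\,g(x|Y)\le J\log(5N)+J^2L.$$

*Proof.* If $a$ is the coefficient of the lexicographically largest frequency of a trigonometric polynomial $P$, then

$$\int\log|P|\ge\log|a|.\tag{7}$$

This is Mahler's bound. It follows from Jensen's formula, applied in one variable at a time.

For (b), put $M=\lceil N/J\rceil$ and let $Y_m$ denote the first $m$ clusters. Let $V$ be the $N\times N$ matrix $(e^{2\pi i\xi\cdot z})$, where $z$ runs over the first $N$ points of $Y_M$. The Laplace expansion along the clusters is

$$\det V=\sum_{\Lambda_1,\dots,\Lambda_M}\pm\prod_{m=1}^M\Delta(\Lambda_m)\exp\Big(2\pi i\,y_m\cdot\sum_{\xi\in\Lambda_m}\xi\Big).$$

The sum is over ordered partitions of $\Lambda$ into blocks of size $J$, the last block possibly smaller. The factor $\Delta(\Lambda_m)$ is the Vandermonde determinant of the numbers $e^{2\pi i\xi\cdot h}$, $\xi\in\Lambda_m$.

Regard $\det V$ as a polynomial in $(y_1,\dots,y_M)$. Exactly one partition produces its lexicographically largest frequency: $\Lambda_1$ takes the $J$ largest elements of $\Lambda$, $\Lambda_2$ the next $J$, and so on. The corresponding coefficient has modulus at least $e^{-NJL/2}$. By (7),

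$$\mathbf E\,\Psi(Y_M)\ge\mathbf E\log\big(N^{-N}|\det V|^2\big)\ge-N\log N-NJL.$$

The arithmetic–geometric mean inequality gives $\Psi(Z)\le N\log(1+|Z|/N)$ for every $Z$. Hence $\Psi(Y_{2M})\le N\log5$. The increments $\mathbf E[\Psi(Y_{m+1})-\Psi(Y_m)]$ decrease in $m$ and are at least $\mathbf E\,g(x|Y_m)$. Therefore

$$M\,\mathbf E\,g(x|Y_{2M})\le N\log(5N)+NJL,$$

which proves (b).

For (a), take $J=1$, so that every $\Delta$ equals $1$ and $\mathbf E\,\Psi(X_N)\ge-N\log N$. With $n'=\lceil(1+\epsilon)N\rceil\le2N$, we have $\Psi(X_{n'})\le N\log3$. The same argument gives $(n'-N)\,\mathbf E\,g(x|X_{n'})\le N\log(3N)$. □

**Lemma 8.** *Let $f\ge0$ be a measurable function of finite point sets such that $0\le f(X)-f(X\cup\{x\})\le1$. If $0<\epsilon\le1$ and $n\ge(1+\epsilon)m$, then*

$$\log\mathbf E\,e^{\epsilon f(X_n)/2}\le\mathbf Ef(X_m)+e^{-cm}f(\emptyset),$$

*where $c>0$ depends only on $\epsilon$.*

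*Proof.* Put $\theta=\epsilon/2$. For a random variable $U\in[0,1]$, convexity gives

$$\log\mathbf Ee^{-\theta U}\le-(1-e^{-\theta})\mathbf EU\le-\theta(1-\epsilon/4)\mathbf EU.$$

Taking $U=f(X)-f(X\cup\{x\})$, we obtain $\mathbf E_xe^{\theta f(X\cup\{x\})}\le e^{\theta f_1(X)}$, where

$$f_1(X)=\tfrac\epsilon4f(X)+\big(1-\tfrac\epsilon4\big)\mathbf E_xf(X\cup\{x\}).$$

The function $f_1$ satisfies the same hypotheses as $f$. Iterating $n$ times gives $\log\mathbf Ee^{\theta f(X_n)}\le\theta\,\mathbf Ef(X_B)$, where $B\sim\mathrm{Bin}(n,1-\epsilon/4)$ is independent of the sample. Since $\mathbf EB\ge(1+\epsilon/2)m$, Chernoff's bound gives $\mathbf P(B<m)\le e^{-cm}$. Monotonicity of $f$ completes the proof. □

The next lemma compares the sample with the clustered design. That design controls typical values using only about $2N/J$ clusters, and a tight cluster meets a given superlevel set of $g$ about as rarely as one point does. This gains a factor of nearly $J$, and the gain can be iterated.

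**Lemma 9.** *Let $0<\epsilon\le1/2$ and $0<\alpha<1/6$. Suppose $\Lambda\subset\{-K,\dots,K\}^d$ with $d\log(2K+1)\le N^\alpha$. If $N\ge N_0(\epsilon,\alpha)$ and $n\ge(1+5\epsilon)N$, then*

$$\mathbf E\,b_{N^{5\alpha}}(X_n)\le C(\epsilon,\alpha).$$

*Proof.* Constants in this proof depend only on $\epsilon$ and $\alpha$. Set

$$J=\lceil N^\alpha\rceil,\qquad j=\lceil2/\alpha\rceil,\qquad t_k=4^kN^{4\alpha},\qquad T=2t_j.$$

Also set $m_0=\lceil(1+\epsilon)N\rceil$ and $n_0=\lceil(1+\epsilon)m_0\rceil$. For Steps 1–3, fix $n\ge n_0$ and $t\in[t_0,t_j]$, and write $X=X_n$.

*Step 1: the clustered design.* Let

$$\omega=(1,2K+1,\dots,(2K+1)^{d-1}),\qquad D=(2K+1)^d,\qquad s=\frac1{2DJN},\qquad h=s\omega.$$

The integers $\xi\cdot\omega$ are distinct and differ by less than $D$. So $h$ satisfies the hypothesis of Lemma 7(b) with $L=\log(1/s)\le2N^\alpha$.

Draw $Y$ as in that lemma, independently of $X$. It has $M\le4N/J$ clusters and at most $4N$ points. Since $\mathbf E\,g(x|Y)\le3N^{3\alpha}$ for large $N$, Markov's inequality gives

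$$\mathbf P\big(g(x|Y)\le t\big)\ge\tfrac12.\tag{8}$$

Let $I^*$ index the clusters that meet $E=\{x:g(x|X)>t\}$. Along each closed line $\theta\mapsto y+\theta\omega$, the function $e^{g(\cdot|X)}$ is a real trigonometric polynomial of degree less than $D$. Thus $E$ meets the line in at most $D$ arcs. Lengthening each arc by $Js$ adds measure at most $1/N$. Averaging over lines gives

$$\mathbf E|I^*|\le M\big(\pi(n,t)+1/N\big).\tag{9}$$

*Step 2: these clusters add little information.* For a set $I$ of clusters, let $Y_I$ be their union and put $f_I(X)=G(Y_I|X)/(2T)$. Then

$$f_I(X)-f_I(X\cup\{x\})=\frac{g(x|X)-g(x|X\cup Y_I)}{2T}\in[0,1].$$

Condition on $Y$. By (4) and Lemma 7(a), for large $N$,

$$\mathbf Ef_I(X_{m_0})+e^{-cm_0}f_I(\emptyset)\le|I|J\Big(\frac{\log(3N)}{2\epsilon T}+e^{-cN}\Big)\le|I|.$$

Lemma 8 gives $\mathbf Ee^{\epsilon f_I(X)/2}\le e^{|I|}$ for each fixed $I$. To handle the random set $I^*$, apply Jensen's inequality and sum over all $I$:

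$$\mathbf E\Big[\frac\epsilon2f_{I^*}(X)-|I^*|(1+\log M)\Big]\le\log\sum_IM^{-|I|}\le1.$$

Since $T/t\le C$, it follows that

$$\mathbf E\,G(Y_{I^*}|X)\le Ct\,\big(1+\mathbf E|I^*|\log N\big).\tag{10}$$

*Step 3: fresh samples.* Draw $m=\lfloor\epsilon N/j\rfloor$ further independent points $z_1,\dots,z_m$. Let $Z$ consist of those $z_i$ for which

$$g(z_i|X\cup\{z_1,\dots,z_{i-1}\})>4t\qquad\text{and}\qquad g(z_i|Y)\le t.$$

Given $z_i$, these two events are independent. By (8),

$$\mathbf E|Z|\ge\tfrac m2\,\pi(n+m,4t).\tag{11}$$

The identity in (4) and monotonicity give $G(Z|X)\ge4t|Z|$.

Every $y\in Y\setminus Y_{I^*}$ has $g(y|X)\le t$, and therefore $\phi(y)\phi(y)^*\preceq e^t(S_X+e^{-T})$. Summing over these points,

$$S_Y+e^{-T}\preceq(1+4Ne^t)\,(S_{X\cup Y_{I^*}}+e^{-T})\preceq e^{2t}(S_{X\cup Y_{I^*}}+e^{-T}).$$

Hence $g(z|X\cup Y_{I^*})\le g(z|Y)+2t\le3t$ for $z\in Z$. Consequently,

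$$4t|Z|\le G(Z|X)\le G(Y_{I^*}|X)+G(Z|X\cup Y_{I^*})\le G(Y_{I^*}|X)+3t|Z|.$$

Thus $t|Z|\le G(Y_{I^*}|X)$. Combining this with (9)–(11) gives, for large $N$,

$$\pi(n+m,4t)\le\frac{C\log N}J\,\pi(n,t)+\frac CN\le N^{-\alpha/2}\pi(n,t)+\frac CN.$$

*Step 4: iteration.* Apply the last inequality $j$ times, starting from $(n_0,t_0)$. This gives $\pi(n_0+jm,T/2)\le C/N$. By (5), $\mathbf E\,b_T(X_{n_0+jm})\le C$. For large $N$ we have $n_0+jm\le(1+5\epsilon)N$ and $T\le N^{5\alpha}$, so the lemma follows by monotonicity. □

**Lemma 10.** *For $0<\epsilon\le1$ there are $C,c>0$ with the following property. Suppose that $n\ge N\ge C$, $T\ge\log(32N)$ and $\mathbf E\,b_T(X_n)\le T$. Suppose also that $\Lambda$ is $(v,w)$-spread, with $v\ge T$ and $w\ge CT$. Then*

$$\mathbf P\big(\lambda(X_{n'})<e^{-5v}\big)\le e^{-cw}\qquad\text{for }n'\ge(1+3\epsilon)n.$$

*Proof.* Split off a sample $X$ of size $\lceil(1+\epsilon)n\rceil$ and a sample $Z=\{z_1,\dots,z_m\}$ of size $m=\lceil\epsilon N\rceil$. Lemma 8, applied to $b_T$, gives

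$$\mathbf P\big(b_T(X)>\epsilon w/16\big)\le e^{2T-\epsilon^2w/32}\le e^{-\epsilon^2w/64}.$$

Condition on an $X$ outside this event. Let $W$ be the span of the eigenvectors of $S_X$ with eigenvalue below $e^{-T}$. Then $k=\dim W\le\epsilon w/8$. If $k=0$, we are done.

Let $A_i$ be the compression of $S_{\{z_1,\dots,z_i\}}$ to $W$. Let $a_i$ be a unit eigenvector for the smallest eigenvalue of $A_{i-1}$. Call step $i$ a success if $|\phi(z_i)^*a_i|^2\ge e^{-v}/N$. Given the past, this has probability at least $w/N$. By Chernoff's bound, there are more than $\epsilon w/2$ successes with probability at least $1-e^{-\epsilon w/8}$.

Put $\zeta=e^{-3v}$, and suppose that $A_m$ has an eigenvalue below $\zeta$. Then so does every $A_i$. By Cauchy–Schwarz, each success increases $\log\det(A_i+\zeta)$ by at least

$$\log\frac{|\phi(z_i)^*a_i|^2}{a_i^*(A_{i-1}+\zeta)a_i}\ge\log\frac{e^{2v}}{2N}\ge v.$$

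The total increase is at most $k\log((m+1)/\zeta)\le4kv$. So there are at most $4k\le\epsilon w/2$ successes. We conclude that $A_m\succeq\zeta$ with probability at least $1-e^{-\epsilon w/8}$.

On that event, write a unit vector as $a=a'+a''$ with $a'\in W$ and $a''\perp W$. If $|a''|^2\ge\zeta/(16m)$, then

$$a^*S_Xa\ge e^{-T}\zeta/(16m)\ge e^{-5v}.$$

Otherwise,

$$(a^*S_Za)^{1/2}\ge\sqrt\zeta\,|a'|-\sqrt m\,|a''|\ge\sqrt\zeta/2.$$

In both cases $a^*S_{X\cup Z}\,a\ge e^{-5v}$. □

We now return to an admissible class $\mathcal F$. Define

$$\rho_\xi=\max_{f\in\mathcal F}|\hat f(\xi)|,\quad\Lambda(u)=\{\xi:\rho_\xi\ge e^{-u}\},\quad N(u)=|\Lambda(u)|,\quad\tau(u)=\sum_{\xi\notin\Lambda(u)}\rho_\xi.$$

The set $\Lambda(u)$ is symmetric, and it is finite by compactness. Admissibility implies that $\mathcal F$ is closed under convolution with real functions of $L^1$-norm at most $1$. Convolving with cosines shows that $\rho_\xi\cos(2\pi\xi\cdot x+\theta)\in\mathcal F$ for all $\theta$. By convexity,

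$$p\in\mathcal T_{\Lambda(u)}\text{ real},\quad|\hat p(\xi)|\le\rho_\xi/N(u)\text{ for all }\xi\quad\Longrightarrow\quad p\in\mathcal F.\tag{12}$$

**Lemma 11.** *We have $H(u)\asymp u^{1+\beta}$ if and only if $N(u)\asymp u^\beta$. Likewise, $H(u)\sim\kappa u^{1+\beta}$ if and only if $N(u)\sim\kappa(1+\beta)u^\beta$. In either case $\tau(u)\lesssim u^{1+\beta}e^{-u}$.*

*Proof.* Put $\Sigma(u)=\sum_{\xi\in\Lambda(u)}\log(\rho_\xi e^u)=\int_{-\infty}^uN(v)\,dv$. Consider the Fourier coefficients in $\Lambda(u)$, which form a real space of dimension $N(u)$. An $L^\infty$-ball of radius $\varepsilon$ maps into a polydisc of radius $\varepsilon$. Comparing volumes with (12) gives

$$H\big(u+1+\log N(u)\big)\ge\Sigma(u)+N(u).$$

So each of the hypotheses implies $N(u)\lesssim u^{1+\beta}$. Then

$$\tau(u)\le\sum_{k\ge0}N(u+k+1)e^{-u-k}\lesssim u^{1+\beta}e^{-u}.$$

Conversely, round each coefficient in $\Lambda(u)$ to accuracy $e^{-u}$ and discard the others. This gives a cover of radius $N(u)e^{-u}+\tau(u)$. Its log-cardinality is at most $\Sigma(u)+N(u)\log3\le\Sigma(u+2)$. Hence, for large $u$,

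$$H(u-C\log u)\le\Sigma(u)\le H(u+C\log u).$$

Thus $H$ and $\Sigma$ have the same power asymptotics. Since $N$ is increasing, $N(u)$ lies between the backward and forward difference quotients of $\Sigma$ at $u$. This gives the stated equivalences. □

### A. Proof of Theorem 3

*Proof.* For (a), take $T=2N^{1/j}\log(3N)$. Lemma 7(a) and Markov's inequality give $\pi(2N,T/2)\le N^{-1/j}$. Using $j$ independent batches, $\pi(2jN,T/2)\le1/N$. By (5), $\mathbf E\,b_T(X_{2jN})\le2$. Now apply Lemma 10 with $\epsilon=1$, $v=t/5$ and $w=c_0v$, as permitted by Lemma 6(a).

For (b), apply Lemmas 9 and 10 with $\epsilon/20$ in place of $\epsilon$. Under the frequency hypothesis of Lemma 9, for large $N$ and $n\ge(1+\epsilon)N$, they give

$$\mathbf P\big(\lambda(X_n)<e^{-5v}\big)\le e^{-cw}\quad\text{if $\Lambda$ is $(v,w)$-spread and }v,w\ge CN^{5\alpha}.\tag{13}$$

Take $\alpha=\delta/6$, $v=t/5$ and $w=c_0v$. □

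### B. Proof of Theorem 1

*Proof.* For a chosen $u$, write $\Lambda=\Lambda(u)$, $N=N(u)$ and $\tau=\tau(u)$.

*Lower bounds.* By (12), $\mathcal F$ contains the $L^2$-ball of radius $R=e^{-u}/N$ in the $N$-dimensional space of real polynomials with spectrum in $\Lambda$.

Suppose $N>n$, and draw $f_0$ uniformly from the sphere of radius $R$. Let $\Pi$ be the orthogonal projection onto the polynomials vanishing on $X_n$. Given $X_n$, the functions $f_0$ and $f_0-2\Pi f_0$ have the same law and the same sample values. So the average error of any estimator is at least $\mathbf E\|\Pi f_0\|\ge\mathbf E\|\Pi f_0\|^2/R\ge R/N$. That is,

$$m_n(\mathcal F;\sigma)\ge e^{-u}/N(u)^2\qquad\text{whenever }N(u)>n.\tag{14}$$

Taking $u=Cn^{1/\beta}$ gives $m_n(\mathcal F;\sigma)\ge e^{-C'n^{1/\beta}}$ for all $\sigma$.

For $\sigma>0$, take $u=\ell/2$ and a real orthonormal basis $(\psi_k)$ of the same space. For large $n$, the functions $\frac\sigma{2\sqrt n}\sum_{k\le N}\pm\psi_k$ lie in the ball. Changing one sign changes the law of the data by Kullback–Leibler divergence $1/2$. By Pinsker's inequality, under the uniform prior any estimator gets at least $N/4$ signs wrong on average. An estimator with $k$ wrong signs has error at least $\frac\sigma{2\sqrt n}k/\sqrt N$. Hence

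$$m_n(\mathcal F;\sigma)\ge\tfrac18\sigma\sqrt{N/n}\gtrsim\sigma\sqrt{\ell^\beta/n}.$$

These two estimates give all the required lower bounds on the risk.

*Interpolants.* If $f,g\in\mathcal F$, then $f-g=p+q$ with $p\in\mathcal T_\Lambda$ and $\|q\|_{L^\infty}\le2\tau$. If $f=g$ on $X_n$, then $|p|\le2\tau$ there. Using $\|p\|_{L^\infty}\le\sqrt N\|p\|_{L^2}$, we get

$$r_n\le2\tau\big(1+\sqrt{n/\lambda(X_n)}\big).\tag{15}$$

Let $j=\lceil2\beta\rceil$. Choose $u=c'n^{1/\beta}$, with $c'$ so small that $8jN\le n$. Since $\beta\ge1$, the number $t=\min\{u/2,N\}$ has order $u$, and Theorem 3(a) applies to it. As $r_n$ is bounded,

$$\mathbf Er_n\lesssim\sqrt n\,\tau e^{u/4}+e^{-ct}.$$

This proves (1).

*Least squares.* Let $\widehat f$ be a least-squares estimator over $\mathcal F$, and write $\widehat f-f_0=p+q$ as above. Let $\|\cdot\|_n$ be the empirical $L^2$-norm. Let $P$ project $\mathbb R^n$ onto the sample vectors of real polynomials in $\mathcal T_\Lambda$. Optimality of $\widehat f$ gives

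$$\|\widehat f-f_0\|_n^2\le2\sigma\langle\eta,\widehat f-f_0\rangle_n\le2\sigma\|P\eta\|_n\|\widehat f-f_0\|_n+8\sigma\tau\|\eta\|_n.$$

Put $\nu=N\lambda(X_n)/n\le1$, so that $\|p\|_{L^2}\le\nu^{-1/2}\|p\|_n$. Since $\mathbf E\|P\eta\|_n^2\le N/n$, for $\tau\le1$ we obtain

$$\mathbf E\big[\|\widehat f-f_0\|_{L^2}\,\big|\,X_n\big]\lesssim\min\big\{1,\ \nu^{-1/2}\big(\sigma\sqrt{N/n}+\sqrt\tau\big)\big\}.\tag{16}$$

Suppose first that $\ell\le c(n/\log n)^{1/\beta}$, and take $u=3\ell$. Then $N\asymp\ell^\beta$ and $\sqrt\tau\le e^{-\ell}=\sigma/\sqrt n$. Also $n\ge BN\log N$, where $B$ is as large as we wish if $c$ is small.

Apply Theorem 3(a) with $j=\lceil\log N\rceil$ to each of $\lfloor n/(8jN)\rfloor$ disjoint batches. With absolute constants $C_1,c_1$, this gives

$$\mathbf P\big(\lambda(X_n)<e^{-t}\big)\le e^{-c_1Bt}\qquad\text{for }C_1\log N\le t\le N.$$

Let $\mathcal E=\{\lambda(X_n)\ge e^{-N}\}$. For large $B$ we get $\mathbf P(\mathcal E^c)\le e^{-\ell}$ and $\mathbf E[\lambda(X_n)^{-1};\mathcal E]\le2N^{C_1}$. Proposition 4 and Cauchy–Schwarz then give

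$$\mathbf E[\nu^{-1/2};\mathcal E]\le\sqrt2+\Big(\frac nN\cdot2N^{C_1}\cdot Ne^{-n/(7N)}\Big)^{1/2}\le3.$$

With (16), this proves (3). It also proves (2) in this range.

For larger $\ell$, take $u=c'\min\{\ell,n^{1/\beta}\}$ with $c'\le1$ small, and take $j=\lceil2\beta\rceil$ and $t=\min\{u/2,N\}$. Theorem 3(a) and (16) bound the risk by a constant times

$$\sqrt n\,e^{u/4}\big(e^{-\ell}\sqrt N+\sqrt\tau\big)+e^{-ct}.$$

Since $u/\log n\to\infty$ in this range, this is at most $e^{-c''u}$. This completes the proof of (2). □

### C. Proof of Theorem 2

*Proof.* By Lemma 11, $N(u_n)\sim n$. Fix $0<\theta<1/4$.

Take first $u=(1+\theta)u_n$, so that $N(u)>n$ for large $n$. Any $n$ real linear measurements vanish on some real $p\in\mathcal T_{\Lambda(u)}$ with $\|p\|_{L^2}=e^{-u}/N(u)$. For adaptive methods, use the measurements chosen when every answer is zero. By (12), $\pm p\in\mathcal F$. Letting $\theta\to0$ gives the lower bounds in (a). The lower bound in (b) follows in the same way from (14).

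Now take $u=(1-\theta)u_n$ and $N=N(u)$. Then $n\ge(1+\theta)N$ for large $n$. The decay assumption puts $\Lambda(u)$ in $\{-K,\dots,K\}^d$ with $K\lesssim u^{1/\gamma}$. So the frequency hypotheses of Lemma 9 and Theorem 3(b) hold for all fixed $\alpha$ and $\delta$.

For (a), use Theorem 3(b) with $\delta=1/(2\beta)$ and $t=N^\delta\asymp\sqrt u$. The failure probabilities are summable in $n$. By Borel–Cantelli and (15), almost surely

$$r_n\le e^{-(1-\theta-o(1))u_n}.$$

Let $\theta\to0$ along a sequence.

For (b), take $v=\theta u$. By Lemma 6(b), $\Lambda(u)$ is $(v,w)$-spread with

$$w\gtrsim\min\{u^\beta,\ u^{\beta+d-d/\gamma}\}.$$

The hypothesis on $\beta$ gives $w/u\to\infty$. Apply (13) with $\alpha=1/(10\beta)$, and then (15):

$$\mathbf Er_n\lesssim\sqrt n\,\tau(u)\,e^{5\theta u/2}+e^{-cw}\le e^{-(1-3\theta)u}$$

for large $n$. Let $\theta\to0$. □

## IV. Discussion and Applications

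*Analytic and Gevrey classes.* For $1\le q\le\infty$, let $\mathcal F$ consist of the real functions with

$$\big\|\big(e^{|\xi|^\gamma}\hat f(\xi)\big)_\xi\big\|_{\ell^q}\le1.$$

Then $N(u)\sim V_du^{d/\gamma}$, where $V_d$ is the volume of the unit ball. So $\beta=d/\gamma$. For $d\ge2$ and $0<\gamma<d$, Theorem 2(b) gives

$$s_n^{\rm ave}(\mathcal F)=\exp\big(-(1+o(1))(n/V_d)^{\gamma/d}\big).$$

Minimum-norm interpolation stays in $\mathcal F$, and therefore attains this exponent.

*Thin spectra.* The frequencies need not fill a convex body. Consider the real functions on $\mathbb T^2$ with spectrum in $\{\pm(k,k^2):k\in\mathbb Z\}$ and $|\hat f(k,k^2)|\le e^{-|k|}$. These are real parts of solutions of a periodic Schrödinger equation with analytic initial data. Here $N(u)\sim4u$. By Theorem 2(a), random space-time samples give $r_n=e^{-(1+o(1))n/4}$ almost surely. Enclosing $\Lambda(u)$ in a rectangle would use about $u^3$ frequencies and give an exponent of order only $n^{1/3}$.

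*Other sampling measures.* Estimate (1) persists for any probability measure that dominates a positive multiple of $\mu$, with the error measured in its own $L^2$-norm. Indeed, with probability $1-e^{-cn}$ its sample contains a proportional number of independent uniform points. The proof of (14) loses only a constant factor.

*The role of the torus.* Theorem 1 fails on the Cantor group $\{0,1\}^{\mathbb N}$. Consider the functions bounded by $1$ whose oscillation on each cylinder of length $k$ is at most $\exp(-2^{k/\beta})$, for every $k$. This class is compact, convex, symmetric and invariant. Counting step functions on about $u^\beta$ cylinders gives $H(u)\asymp u^{1+\beta}$.

The class contains $\pm\exp(-2^{k/\beta})\mathbf 1_A$ for each cylinder $A$ of length $k$. The sample misses $A$ with probability $(1-2^{-k})^n$. Choosing $2^k\asymp n^{\beta/(1+\beta)}$ gives

$$s_n^{\rm ave}\ge\exp\big(-Cn^{1/(1+\beta)}\big).$$

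Hence no bound that uses only entropy, convexity and invariance can yield (1). Our proof uses the torus through (7), which needs an ordered frequency group, through the clusters, and through Proposition 5.

## V. Conclusion and Future Work

For admissible classes with entropy of order $\log^{1+\beta}(1/\varepsilon)$, $\beta\ge1$, metric entropy determines the order of the error exponent for i.i.d. uniform sampling at every noise level $\sigma\le1$. Under the assumptions of Theorem 2 it also determines the constant in the noiseless exponent, and random points almost surely match optimal linear information.

Three questions remain open. We do not know whether the restriction on the size of the frequencies in Theorem 3(b) can be removed. Doing so would remove the Gevrey assumption from Theorem 2(a). We also do not know whether the factor $e^{-N^\delta}$ there can be replaced by a power of $N$. Finally, we have not determined the constant in the exponent of $s_n^{\rm ave}$ outside the range of Theorem 2(b).

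## References

[1] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[2] R. Parhi and B. Adcock, "Upper bounds on averaged sampling numbers for general model classes," in *Proc. SampTA*, 2025.

[3] D. Krieg, E. Novak, and M. Sonnleitner, "Recovery of Sobolev functions restricted to iid sampling," *Math. Comp.*, vol. 91, 2022.

[4] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," *J. Theoret. Probab.*, vol. 27, 2014.

[5] R. F. Bass and K. Gröchenig, "Random sampling of multivariate trigonometric polynomials," *SIAM J. Math. Anal.*, vol. 36, 2005.

[6] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, 2013.

[7] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

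[8] D. Krieg and M. Ullrich, "Function values are enough for $L_2$-approximation," *Found. Comput. Math.*, vol. 21, 2021.

[9] M. Sonnleitner and M. Ullrich, "On the power of iid information for linear approximation," *J. Appl. Numer. Anal.*, vol. 1, 2023.

[10] M. Dolbeault, D. Krieg, and M. Ullrich, "A sharp upper bound for sampling numbers in $L_2$," *Appl. Comput. Harmon. Anal.*, vol. 63, 2023.

[11] F. Bartel, M. Schäfer, and T. Ullrich, "Constructive subsampling of finite frames with applications in optimal function recovery," *Appl. Comput. Harmon. Anal.*, vol. 65, 2023.

[12] D. Krieg, "Optimal Monte Carlo methods for $L^2$-approximation," *Constr. Approx.*, vol. 49, 2019.

[13] M. Ullrich, "Sampling and entropy numbers in the uniform norm," arXiv:2507.20770, 2025.

[14] O. F. Bandtlow and S. Nivoche, "New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces," *J. Eur. Math. Soc.*, vol. 24, 2022.

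[15] D. Krieg and M. Ullrich, "Approximation of functions: Optimal sampling and complexity," arXiv:2602.02066, 2026.

[16] K. Mahler, "On some inequalities for polynomials in several variables," *J. London Math. Soc.*, vol. 37, 1962.

[17] F. L. Nazarov, "Complete version of Turán's lemma for trigonometric polynomials on the unit circumference," in *Complex Analysis, Operators, and Related Topics*, Oper. Theory Adv. Appl., vol. 113, Birkhäuser, 2000, pp. 239–246.

[18] A. Samorodnitsky, "An upper bound on $\ell_q$ norms of noisy functions," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[19] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. L. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.
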